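# How Much Structure Does RMPflow Need? A Lower Bound for Non-Hessian Inertias

Claude

*Autonomous unpublished manuscript*

**Abstract.** For velocity-dependent metrics, the closure theorem of RMPflow uses a *structure*, a record of how the root metric factors through the task maps. We ask when this record can be replaced by first-order data, meaning smooth functions of a position and tangent vectors that are pulled back by Jacobians and summed over the leaves. For smooth policies and arbitrary smooth task maps, the root force is a Hölder continuous function of some such data exactly when the inertia is a Hessian in the velocity. Sufficiency is known, and we prove necessity. For every non-Hessian policy and all $n,r$, we build pairs of trees of bounded size whose root forces differ by $\delta\to0$, while all their first-order data agree to $O(\delta^n)$ in $C^r$ on compact sets. We also classify the structure-free rules defined on all admissible metrics, and we show that gating a policy by a collision cone is possible in RMPflow but impossible with a positive semidefinite Hessian inertia.

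## 1 Introduction

In this work, we find the limit to which the closure theorem of RMPflow [1] can be strengthened. RMPflow combines Riemannian Motion Policies (RMPs) [2] along a tree of task maps. When the leaves are classical mechanical systems, the root is again one. Its Coriolis force can be read off from its metric, and the tree can be forgotten.

Cheng et al. [1] allow the metric to depend on velocity, so that the priority of a task can change with the robot's heading. For these Geometric Dynamical Systems (GDSs), they describe the root by its metric, damping and potential together with a structure that records the task maps. Ratliff et al. [3] later observed that Lagrangian systems need no such record, and geometric fabrics [4] build on this. Their observation leaves open whether a better curvature formula, or a few more tensors passed up the tree, could remove the structure for other inertias.

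We show that neither can do so robustly. Suppose the inertia of a smooth leaf is not a Hessian in the velocity. Then no finite collection of pulled-back tensors determines the root force in a Hölder continuous way, however many of their derivatives are used. The counterexamples have two degrees of freedom, and they use copies of the given leaf with specially chosen smooth task maps.

We then classify all formulas that commute with pullback and are defined whenever the metric and its GDS inertia are positive semidefinite. Those that conserve the energy of [1] share a single inertia, given by an integral over slower velocities. Finally, we exhibit a behavior that requires structure: a policy that is active only when the robot heads into a cone narrower than a half-space.

## 2 Motion Policies and Their Summaries

**Notation.** Every space is some $\mathbb R^m$. Task maps, curves, metrics and RMPs are $C^\infty$ unless stated otherwise. We write $v$ for velocity, $J$ for the Jacobian of a task map $\psi$, and $D_w$ for the derivative in the velocity argument along $w$. The Euler–Lagrange expression of $L(x,v)$ along a curve $\gamma$ is $\mathcal E(L)[\gamma]=\frac{d}{dt}\nabla_vL-\nabla_xL$. With $\psi^*L(q,\dot q)=L(\psi(q),J\dot q)$, the chain rule gives

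$$
\mathcal E(\psi^*L)[q]=J^\top\mathcal E(L)[\psi\circ q],\qquad
\dot\gamma\cdot\mathcal E(L)[\gamma]=\tfrac{d}{dt}\,(v\cdot\nabla_vL-L). \tag{1}
$$

A matrix field $M(x,v)$ is *Hessian* if $M(x,\cdot)$ is the Hessian of a function for every $x$.

### 2.1 RMPs and GDSs

An RMP $[f,M]$ consists of a force $f(x,v)$ and an inertia $M(x,v)$, which may be asymmetric. Its *residual* along a curve is $P[\gamma]=M\ddot\gamma-f$. Composing edges, we regard a tree $T$ as a finite list of leaves $[f_i,M_i]$ with task maps $\psi_i$ from the root. RMPflow returns

$$
M_T=\sum_iJ_i^\top M_iJ_i,\qquad f_T=\sum_iJ_i^\top(f_i-M_i\dot J_i\dot q). \tag{2}
$$

Equivalently, $P_T[q]=\sum_iJ_i^\top P_i[\psi_i\circ q]$.

A GDS has a symmetric metric $G(x,v)\succeq0$, a damping matrix $B(x,v)\succeq0$ and a potential $\Phi(x)$. Its residual is $M_G\ddot\gamma+\xi_G+\nabla\Phi+Bv$, where

$$
M_G=\tfrac12\big(G+\partial_v(Gv)\big),\qquad \xi_G=\partial_x(Gv)\,v-\tfrac12\nabla_x(v^\top Gv). \tag{3}
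$$

Here $M_G$ is the matrix $G+\Xi_G$ of [1]. The stability analysis there rests on the *energy identity*

$$
\dot\gamma\cdot P[\gamma]=\tfrac{d}{dt}\big(\tfrac12\dot\gamma^\top G\dot\gamma\big), \tag{4}
$$

which $P[\gamma]=M_G\ddot\gamma+\xi_G$ satisfies along every curve.

We call $G$ *admissible* if $G\succeq0$ and $M_G+M_G^\top\succeq0$. The pullback $\psi^*G=J^\top G(\psi,J\dot q)J$ has inertia $J^\top M_GJ$, so sums and pullbacks preserve admissibility. A tree of admissible leaves has invertible root inertia once the Euclidean leaf $[0,I]$ is attached to the root.

### 2.2 First-Order Summaries

**Definition 1.** A *first-order summary* of a leaf on $\mathbb R^m$ is a smooth function $F(x;v_1,\dots,v_k)$ of a point and $k$ vectors, with values in a finite-dimensional vector space. Summaries are propagated by

$$
\psi^*F(q;y_1,\dots,y_k)=F(\psi(q);Jy_1,\dots,Jy_k),\qquad F_T=\sum_i\psi_i^*F_i .
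$$

The tuple $(G,B,\Phi)$ is such a summary, with the metric encoded as $v_2^\top G(x,v_1)v_2$. So is any finite list of Lagrangians and velocity-dependent covariant tensors. The original RMP pullback [2], which omits $\dot J\dot q$, is another example.

The root may differentiate $F_T$, as it does when computing Christoffel symbols. The question is whether this recovers the term $\sum_iJ_i^\top M_i\dot J_i\dot q$ in (2).

## 3 Theoretical Analysis of Structure-Free Closure

We establish three results.

1. **Closure:** A first-order summary determines the root force Hölder continuously if and only if the inertia is Hessian.
2. **Uniqueness:** A structure-free rule defined on all admissible metrics is an Euler–Lagrange expression plus a tensorial force. The energy identity fixes its Lagrangian.
3. **Positivity:** If such a rule always has positive semidefinite inertia, that inertia is independent of velocity.

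The proofs are in the appendices.

### 3.1 Closure

**Theorem 1.** *Let $[f,M]$ be a smooth RMP on $\mathbb R^m$.*

*(a) If $M$ is Hessian, then $P=\mathcal E(L)+\theta$ for a function $L(x,v)$ and a covector field $\theta(x,v)$. These form a first-order summary, and every tree of such leaves has $P_T=\mathcal E(L_T)+\theta_T$.*

*(b) Suppose $M$ is not Hessian, and let $n,r\ge1$ be integers. For all small $h>0$ there are trees $T_h,T_h'$ on $\mathbb R^2$ with the following properties.*

- *Each tree consists of at most $N(n,r)$ copies of $[f,M]$. The task maps are bounded in $C^{r+1}$ on compact sets, uniformly in $h$.*
- *At the state $q=0$, $\dot q=e_1$, the two root inertias are equal. The root forces differ in norm by $\delta_h>0$, and $\delta_h\to0$ as $h\to0$.*
- *For every first-order summary $F$ and every compact set $\Omega$,*

$$
\|F_{T_h}-F_{T_h'}\|_{C^r(\Omega)}=O(\delta_h^{\,n}).
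$$

Part (a) is essentially the closure of Lagrangian systems in [3]. Part (b) is the lower bound. Since $n$ and $r$ are arbitrary, it excludes every Hölder exponent in every $C^r$ norm. The same pair of trees defeats all summaries at once.

The gap also appears in the executed policy. If $M+M^\top\succeq0$, attach $[0,I]$ to both roots. The common root inertia is then invertible and bounded, so the accelerations differ by at least a constant times $\delta_h$.

One cannot strengthen (b) to exact equality of the summaries.

**Proposition 1.** *For every RMP there is a first-order summary $F$ such that, on trees made of copies of that RMP, $F_T$ and its first derivatives determine $[f_T,M_T]$.*

For GDSs, the dichotomy can be read off from the metric. Define

$$
L_G(x,v)=\frac12\int_0^1v^\top G(x,uv)\,v\,du. \tag{5}
$$

**Lemma 1.** *$M_G$ is Hessian if and only if $G$ is Hessian. In that case $M_G=\nabla_v^2L_G$.*

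The metrics in the sufficient condition of [1, Theorem 2] have the form $R(x)+\sum_id_i(x,l_i\cdot v)\,l_il_i^\top$, with $l_i=l_i(x)$. They are Hessian, so they fall under (a). Section 4 gives admissible metrics that fall under (b).

### 3.2 Uniqueness

We now allow (3) to be replaced by any other formula. We consider the metric part only, since the damping and potential forces already commute with pullback.

**Definition 2.** A *closure rule* assigns a vector $P_G[\gamma]\in\mathbb R^m$ to every admissible metric $G$ on every $\mathbb R^m$ and every curve $\gamma:\mathbb R\to\mathbb R^m$. This vector is the residual at time $0$, and other times are obtained by shifting $\gamma$. We require:

- **(C1)** $P_{\sum_i\psi_i^*G_i}[\gamma]=\sum_iJ_i(\gamma(0))^\top P_{G_i}[\psi_i\circ\gamma]$ for all finite families of metrics and task maps.
- **(C2)** For fixed $G$, the map $c\mapsto P_G[\gamma_c]$ is continuous whenever $\gamma_c(t)$ is smooth in $(c,t)$.

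Condition (C1) is [1, Theorem 1] with the structure deleted. Condition (C2) holds whenever the rule outputs continuous RMPs. We assume neither continuity nor locality in $G$. The rule may use higher time derivatives, or even the whole trajectory.

**Theorem 2.** *The closure rules are exactly the maps $P_G=\mathcal E(L)+\theta$ with*

$$
\begin{aligned}
L(x,v)&=\langle\mu,\ v^\top G(x,uv)\,v\rangle,\\
w\cdot\theta(x,v)&=\langle\nu_1,\ v^\top(D_wG)(x,uv)\,v\rangle+\langle\nu_2,\ w^\top G(x,uv)\,v\rangle .
\end{aligned}\tag{6}
$$

*Here $\mu,\nu_1,\nu_2$ are compactly supported distributions in $u\in\mathbb R$, independent of $G$ and $m$. The rule satisfies (4) for all admissible $G$ if and only if $\mu$ is half of Lebesgue measure on $[0,1]$, so that $L=L_G$, and $\nu_2=\nu_1'$.*

In [1, Section 4.4], the failure to commute with pullback is traced to an asymmetry that was introduced to avoid higher time derivatives. Theorem 2 shows that permitting such derivatives produces no additional closure rules.

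The theorem also shows why a formula like (3) cannot work. For $G=\operatorname{diag}(1,g(v))$, the $(2,2)$ entry of $\nabla_v^2L_G$ at $v=e_1$ is $\int_0^1g(ue_1)\,du$. Hence no energy-conserving closure rule can be computed from $G$ and its derivatives at the current state alone.

**Corollary 1.** *On admissible Hessian metrics, every energy-conserving closure rule equals $\mathcal E(L_G)$ and has inertia $M_G$. If each leaf of a tree is a GDS that is one-dimensional or has a velocity-free metric, then the RMPflow root obeys*

$$
\mathcal E(L_{G_T})[q]+\nabla\Phi_T+B_T\dot q=0 .
$$

The barrier, joint-limit and attractor GDSs of [1] are built from leaves of these two kinds. For them the structure is redundant.

### 3.3 Positivity

With structure, every admissible metric has an inertia whose symmetric part is positive semidefinite. A closure rule can keep this guarantee only by discarding velocity-dependent priorities.

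**Theorem 3.** *Suppose the inertia of a closure rule is positive semidefinite for every admissible metric on $\mathbb R^2$. Then there is a constant $c\ge0$ such that its inertia is $c\,G(x,0)$ for every $G$.*

### 3.4 Related Approaches

The closest earlier results concern particular formulas. Bylard et al. [5] showed that the GDS equation can depend on the chart. They proposed separating task weights from task metrics, a design continued in [6]. Fabrics [3, 4] obtain covariance from Lagrangian and Finsler energies. To our knowledge, the necessity of Hessian inertia and the classification of closure rules are new.

In differential geometry, the Hessian condition says that a generalized Lagrange metric comes from a Lagrangian [8]. Theorem 2 is related to the characterizations of the Euler–Lagrange and Legendre operators among natural operators on Lagrangians [9, 10]. Here the input is a metric, and the Lagrangian is part of the conclusion.

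Three ideas in our proofs come from elsewhere. Naturality under all smooth maps is used as in Freed and Hopkins [11]. Testing continuity along a smooth curve is a standard device [12]. The cancellation of low-order terms in Theorem 1 resembles moment matching in lower bounds for mixture estimation [13].

## 4 Examples

### 4.1 2D Example

Let $\Pi(v)=|v|^2I-vv^\top$. Since $\Pi v=0$, (3) gives $M_\Pi=\Pi/2$ and $\xi_\Pi=0$, so $\Pi$ is admissible. In the plane $w^\top\Pi w=\det[v,w]^2$. Hence the area-preserving maps $\psi_c(q)=(q_1,\ q_2+cq_1^2/2)$ satisfy $\psi_c^*\Pi=\Pi$.

Attach this leaf through $\psi_c$, and add the Euclidean leaf. For every $c$, the root metric is $I+\Pi$ and the root inertia is $I+\Pi/2$. Yet at $q=0$, $\dot q=e_1$, (2) gives

$$
M_T=\operatorname{diag}(1,\tfrac32),\qquad f_T=-\tfrac c2e_2,\qquad \ddot q=-\tfrac c3e_2 .
$$

The same root tuple $(G,B,\Phi)$ is thus compatible with every sideways acceleration. An extra tensor could distinguish these particular trees. Theorem 1 shows that no choice of extra tensors does so robustly for all trees.

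### 4.2 Collision-Cone Gating

The barrier policy of [1] can switch off when the robot moves away from an obstacle, that is, on a half-space of velocities. It is natural to ask that it also switch off when the robot approaches but will miss. The active set is then a collision cone [7],

$$
C_\omega=\{v:\ \hat n\cdot v>|v|\cos\omega\},\qquad |\hat n|=1,\quad 0<\omega<\pi/2 .
$$

We fix $x$ and suppress it. For $v\neq0$, let $\rho(v)=v^\top M(v)v/|v|^2$ be the priority that $M$ gives to acceleration along the current heading.

**Theorem 4.** *Let $m\ge2$.*

*(a) There is a smooth admissible metric $G$ such that $G$ and $M_G$ are symmetric, positive definite on $C_\omega$, and zero outside $C_\omega$.*

*(b) Let $M\succeq0$ be Hessian, and suppose $\rho\le\varepsilon$ outside $C_\omega$. Then for every speed $s>0$,*

$$
2\int_0^1(1-u)\,\rho(us\hat n)\,du\ \le\ \frac{\varepsilon}{\cos^2\omega}.
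$$

*The constant is best possible. If $\varepsilon=0$, then $M\equiv0$.*

The left side is an average of the head-on priority over speeds up to $s$. For a cone of half-angle $30^\circ$, it is at most $4/3$ times the largest priority outside the cone. This bound covers every tree built from the leaves of [1, Theorem 2], since their root inertias are Hessian.

By contrast, the leaf in (a) gates exactly. Combined with other admissible GDSs and a damped Euclidean leaf at the root, it gives $G_T,B_T\succ0$ and invertible $M_T$, which are the hypotheses of [1, Corollary 2]. By (b), every nonzero positive semidefinite gate of this kind is non-Hessian, and so it is subject to Theorem 1(b).

## 5 Conclusion

For smooth policies and unrestricted smooth task maps, Hessian inertia is the exact boundary of robust structure-free closure. Inside it, a Lagrangian and a covector field describe the root. Outside it, no additive first-order summary determines the root force Hölder continuously, while the second-order term $\dot J\dot q$ used by RMPflow suffices. Collision-cone gates lie outside. Our lower bound concerns the information passed up the tree, not running time, and it does not address a fixed family of robot kinematics.

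## Appendices

## A Proofs of the Closure Results

### A.1 Task Maps Close to a Curve

We treat each component of a summary separately, so let $F$ be scalar. On $\mathbb R^2$ we use coordinates $(t,s)$ and write the $j$th vector argument as $y_j=(u_j,\sigma_j)$. Put $\gamma_0(t)=(t,0)$. For $u=(u_1,\dots,u_k)$, put $F_u(x,v)=F(x;u_1v,\dots,u_kv)$.

A *probe* is a pair of smooth maps $\gamma,w:\mathbb R\to\mathbb R^m$. It defines task maps $\psi_\varepsilon(t,s)=\gamma(t)+\varepsilon s\,w(t)$, for which

$$
\psi_\varepsilon^*F=F\Big(\gamma+\varepsilon sw;\ \big(u_j\dot\gamma+\varepsilon(u_js\dot w+\sigma_jw)\big)_{j=1}^k\Big). \tag{7}
$$

The *work* of the probe is $W=w(0)\cdot P[\gamma](0)$. Its *data* are $Y=(\alpha,\beta_1,\dots,\beta_k)$, where

$$
\alpha(t,u)=w\cdot\mathcal E(F_u)[\gamma],\qquad
\beta_j(t,u)=w\cdot\nabla_{v_j}F(\gamma;u_1\dot\gamma,\dots,u_k\dot\gamma).
$$

For a list of probes, we add the works and add the data.

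**Lemma 2.** *For every probe,*

$$
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\psi_\varepsilon^*F=s\Big(\sum_ju_j\partial_t\beta_j-\alpha\Big)+\sum_j\sigma_j\beta_j. \tag{8}
$$

*Proof.* By (7), the derivative is $s\big(w\cdot\nabla_xF+\sum_ju_j\dot w\cdot\nabla_{v_j}F\big)+\sum_j\sigma_j\beta_j$. Since $\nabla_vF_u=\sum_ju_j\nabla_{v_j}F$, the product rule gives

$$
\sum_ju_j\partial_t\beta_j=\sum_ju_j\dot w\cdot\nabla_{v_j}F+\alpha+w\cdot\nabla_xF .
$$

Substituting proves (8). ∎

### A.2 Proof of Theorem 1

**Part (a).** By Taylor's formula, $L=\int_0^1(1-u)\,v^\top M(x,uv)\,v\,du$ satisfies $\nabla_v^2L=M$. Thus $P-\mathcal E(L)$ contains no acceleration, and it is a smooth function $\theta(x,v)$. Take $F=(L(x,v_1),\ \theta(x,v_1)\cdot v_2)$ and apply (1) and (2).

**Part (b).** We first find probes with nonzero work whose data nearly vanish at $t=0$. We then make the data small for all $t$, and finally turn the probes into trees.

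Let $p=n(r+3)$. Let $\lambda_0,\dots,\lambda_p$ be the Lagrange basis polynomials for the nodes $0,\dots,p$. The rational numbers $d_i=\lambda_i'(0)$ satisfy

$$
\sum_id_i\,i^j=\begin{cases}1,&j=1,\\0,&j=0,2,\dots,p,\end{cases}
\qquad\text{so}\qquad \sum_id_i\,g(ih)=hg'(0)+O(h^{p+1}) \tag{9}
$$

for smooth $g$. All estimates below hold on compact sets, with constants independent of $h$.

*Step 1: cancellation at $t=0$.* By two applications of the Poincaré lemma, $M(x,\cdot)$ is a Hessian if it is symmetric and $w^\top(D_zM)a=z^\top(D_wM)a$ for all $a,w,z$. So at some state $(x,v)$, and for some $a,w,z$, one of the following holds:

$$
\text{(i)}\ \ \Delta:=w^\top Ma-a^\top Mw\ne0,\qquad
\text{(ii)}\ \ \Delta:=w^\top(D_zM)a-z^\top(D_wM)a\ne0 .
$$

Fix this $x$. For arbitrary vectors $v,a,w$, let $\pi(v,a,w)$ be the list of two probes

$$
(x+tv+\tfrac12t^2a,\ w),\qquad (x+tv,\ -w).
$$

Its work is $w^\top M(x,v)a$. At $t=0$ its data are $\beta_j=0$ and $\alpha=w^\top\nabla_v^2F_u(x,v)\,a$.

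In case (i), take $\pi(v,a,hw)$ and $\pi(v,w,-ha)$. In case (ii), take $\pi(v+ihz,a,d_iw)$ and $\pi(v+ihw,a,-d_iz)$ for $i=0,\dots,p$. The second and third velocity derivatives of $F_u$ are symmetric. In both cases, (9) therefore shows that the total work and data satisfy

$$
W=h\Delta+O(h^{p+1}),\qquad Y(0,u)=O(h^{p+1}). \tag{10}
$$

The second estimate also holds for all $u$-derivatives. Every derivative of $Y$ in $(t,u)$ is bounded uniformly in $h$.

*Step 2: cancellation for all $t$.* Choose a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Each probe $(\gamma,w)$ from Step 1 has constant $w$. Replace it by the probes

$$
\big(\gamma(t+lh),\ \chi(t/h)\,\lambda_l(-t/h)\,w\big),\qquad l=0,\dots,p .
$$

Since $\lambda_0(0)=1$ and $\lambda_l(0)=0$ for $l>0$, the work is unchanged. The data are pointwise linear in $w$, so they become

$$
\widetilde Y(t,u)=\chi(t/h)\sum_l\lambda_l(-t/h)\,Y(t+lh,u).
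$$

Write $Y=Q+R$, where $Q$ is the Taylor polynomial of degree $p$ in $t$ at $0$. Interpolating the polynomial $y\mapsto Q(t+yh,u)$ and evaluating at $y=-t/h$ gives

$$
\sum_l\lambda_l(-t/h)\,Q(t+lh,u)=Q(0,u)=Y(0,u).
$$

Only $|t|\le h$ matters. There we have $\partial_t^jR(t+lh,u)=O(h^{p+1-j})$ for $j\le p+1$, and likewise for its $u$-derivatives. Each derivative of $\chi(t/h)$ or $\lambda_l(-t/h)$ costs a factor $O(1/h)$. Together with (10), this yields

$$
\|\widetilde Y\|_{C^{r+1}}=O(h^{p-r}).
$$

By Lemma 2, the sum of the derivatives (8) over the new probes is $O(h^{p-r})$ in $C^r(\Omega)$. Each new field $w$ has $C^{r+1}$ norm $O(h^{-r-1})$.

*Step 3: the trees.* Put $\varepsilon=h^{r+2}$, and choose a positive integer $c$ such that all $cd_i$ are integers. For each probe of Step 2 and each $i$, take $c|d_i|$ copies of the leaf with task map $\psi_{i\varepsilon}$. Place them in $T_h$ if $d_i>0$ and in $T_h'$ if $d_i<0$.

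There are at most $4(p+1)^2$ probes, so the number of leaves is bounded in terms of $n$ and $r$. The construction does not involve $F$. For each probe, $\varepsilon w=h\hat w$ with $\hat w$ bounded in $C^{r+1}$, which bounds the task maps.

Consider (7) with $(\varepsilon,w)$ replaced by $(\tau,\hat w)$. As a function of $\tau\in[0,1]$ with values in $C^r(\Omega)$, it has derivatives up to order $p+1$ bounded uniformly in $h$. So (9) applies, and summing over the probes gives

$$
F_{T_h}-F_{T_h'}=c\,\varepsilon\,O(h^{p-r})+O(h^{p+1})=O(h^{p+1})\quad\text{in }C^r(\Omega). \tag{11}
$$

*Step 4: the root RMPs.* Every task map sends $\gamma_0$ to the curve $\gamma$ of its probe. Its Jacobian at the origin has columns $\dot\gamma(0)$ and $i\varepsilon w(0)$. Since $\ddot\gamma_0=0$, the root residual along $\gamma_0$ at time $0$ is $-f_T(0,e_1)$. A leaf contributes to it the vector

$$
\big(\dot\gamma(0)\cdot P[\gamma](0),\ \ i\varepsilon\,w(0)\cdot P[\gamma](0)\big).
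$$

By (9), $f_{T_h'}-f_{T_h}=c\varepsilon We_2$. Hence $\delta_h\sim c|\Delta|h^{r+3}$, and (11) is $O(\delta_h^n)$ by the choice of $p$.

A leaf contributes $J^\top M(\gamma(0),\dot\gamma(0))J$ to the root inertia. This is a quadratic polynomial in $i$, and (9) extracts its linear coefficient. That coefficient is linear in $w(0)$ and depends on $\gamma$ only through $(\gamma(0),\dot\gamma(0))$. It vanishes for $l>0$. For $l=0$ it cancels between the two probes of each $\pi$. The root inertias are therefore equal. ∎

### A.3 Proof of Proposition 1

Use vector arguments $v_{jl}$ with $0\le j\le m$ and $1\le l\le m$. Set $x_0=0$ and

$$
F=\exp\sum_{j,l}e^{x_j}(v_{jl})_l .
$$

Then $F_T(q;y)=\sum_ie^{\langle\eta_i(q),y\rangle}$, where $\eta_i=(e^{(\psi_i)_j}J_i)_{j=0}^m$.

Exponentials with distinct frequencies are linearly independent over the polynomials. So $F_T(q;\cdot)$ determines the distinct frequencies and their multiplicities. Likewise $\partial_qF_T(q;\cdot)$ determines, for each frequency, the sum of $\partial_q\eta_i$ over the leaves that share it.

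A leaf with $\eta_i=0$ has $J_i=0$ and contributes nothing to (2). A nonzero frequency determines both $J_i$ and $\psi_i(q)$. The block $j=0$ gives the sum of $\partial_qJ_i$ over the leaves with that frequency. These quantities determine (2), which is affine in $\dot J_i$. ∎

### A.4 Proof of Lemma 1

Fix $x$. If $M_G$ is Hessian, then $\partial_v(Gv)=2M_G-G$ is symmetric. Hence $Gv=\nabla_vg$ for some $g$, and $G=2M_G-\nabla_v^2g$ is Hessian.

Conversely, let $G=\nabla_v^2g$. Then $Gv=\nabla_v(v\cdot\nabla g-g)$, so $M_G=\nabla_v^2(\tfrac12v\cdot\nabla g)$. The integrand in (5) is $\frac{d^2}{du^2}g(uv)$, which gives $L_G=\tfrac12v\cdot(\nabla g(v)-\nabla g(0))$. Thus $\nabla_v^2L_G=M_G$. ∎

## B Proofs of the Uniqueness and Positivity Results

### B.1 Proof of Theorem 2

The maps $G\mapsto L$ and $G\mapsto\theta$ in (6) are linear and commute with pullback. By (1), they define a closure rule. For the converse, fix a closure rule.

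*Step 1: extension to all symmetric fields.* Let $S(x,v)$ be smooth and symmetric, and define $M_S$ by (3). Choose a smooth nondecreasing $g$ with $g(|x|^2+|v|^2)\ge\|S\|+\|M_S\|$. The metric $H=g(|x|^2+|v|^2)I$ has $M_H=gI+g'vv^\top$, so both $H$ and $H+S$ are admissible.

Set $P_S=P_{H+S}-P_H$. By additivity, this does not depend on how $S$ is written as a difference of admissible metrics. Conditions (C1) and (C2) persist.

For a scalar summary with $k=2$, put $G_F(x,v)=\tfrac12\nabla_{v_2}^2F(x;v,0)$. This operation is linear and commutes with pullback. For summaries on $\mathbb R^2$, define the additive functional

$$
\Lambda(F)=e_2\cdot P_{G_F}[\gamma_0].
$$

*Step 2: $\Lambda$ is linear and continuous.* Let $F_c$ be jointly smooth in a real parameter $c$ and its arguments. Regard $c$ as a third coordinate, and let $\widetilde S=\operatorname{diag}(G_{F_c},0)$ on $\mathbb R^3$. The inclusion $\iota_c(x)=(x,c)$ satisfies $\iota_c^*\widetilde S=G_{F_c}$. By (C1),

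$$
\Lambda(F_c)=e_2\cdot P_{\widetilde S}[\iota_c\circ\gamma_0],
$$

which is continuous in $c$ by (C2). Taking $F_c=cF$ shows that $\Lambda$ is real-linear.

Suppose $\Lambda$ were discontinuous in the $C^\infty$ topology. For each $j\ge1$, we could then choose $F^{(j)}$ with $\Lambda(F^{(j)})=1$ and with $C^j$ norm at most $2^{-j^2}$ on the ball of radius $j$. Take a smooth $\chi$ supported in $(3/4,5/4)$ with $\chi(1)=1$. The series $F_c=\sum_j\chi(2^jc)F^{(j)}$ converges with all derivatives on compact sets. But $\Lambda(F_{2^{-j}})=1$ and $\Lambda(F_0)=0$, a contradiction.

*Step 3: rescaling the transverse coordinate.* For smooth $\kappa$, the map $\varphi_\kappa(t,s)=(t,\kappa(t)s)$ fixes $\gamma_0$. So (C1) gives

$$
\Lambda(\varphi_\kappa^*F)=\kappa(0)\,\Lambda(F). \tag{12}
$$

Take $\kappa(t)=t$, and apply (12) to $s\,g$ and to $\sigma_jg$, where $g=g(t,u)$ is smooth. We obtain

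$$
\Lambda(tsg)=0,\qquad \Lambda(t\sigma_jg)=-\Lambda(su_jg).
$$

Write $g|_0$ for $g(0,u)$. Every smooth $g$ equals $g|_0+t\tilde g$, with $\tilde g$ smooth and $\tilde g|_0=(\partial_tg)|_0$. Therefore

$$
\Lambda(sg)=\Lambda(s\,g|_0),\qquad
\Lambda(\sigma_jg)=\Lambda(\sigma_j\,g|_0)-\Lambda\big(su_j\,(\partial_tg)|_0\big). \tag{13}
$$

*Step 4: the formula.* Let $G$ be a metric on any $\mathbb R^m$, and put $F=v_2^\top G(x,v_1)v_2$. Take a probe $(\gamma,w)$ with constant $w$. By (C1), $\Lambda(\psi_\varepsilon^*F)=\varepsilon\,w\cdot P_G[\gamma]$.

Step 2 allows us to differentiate this at $\varepsilon=0$ inside $\Lambda$. Insert (8) and use (13). The terms containing $\partial_t\beta_j$ cancel, leaving

$$
w\cdot P_G[\gamma]=-\Lambda(s\,\alpha|_0)+\Lambda(\sigma_1\beta_1|_0)+\Lambda(\sigma_2\beta_2|_0).
$$

At the state $(x,v)=(\gamma(0),\dot\gamma(0))$ we have

$$
\begin{aligned}
\alpha|_0&=u_2^2\ w\cdot\mathcal E\big(v^\top G(x,u_1v)v\big)[\gamma](0),\\
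\beta_1|_0&=u_2^2\ v^\top(D_wG)(x,u_1v)\,v,\\
\beta_2|_0&=2u_2\ w^\top G(x,u_1v)\,v .
\end{aligned}
$$

Define

$$
\langle\mu,g\rangle=-\Lambda(su_2^2g(u_1)),\quad
\langle\nu_1,g\rangle=\Lambda(\sigma_1u_2^2g(u_1)),\quad
\langle\nu_2,g\rangle=2\Lambda(\sigma_2u_2g(u_1)).
$$

These are continuous functionals on $C^\infty(\mathbb R)$, hence compactly supported distributions. Pairing with $\mu$ commutes with $\mathcal E$, which proves (6).

*Step 5: the energy identity.* Put $E=\tfrac12v^\top Gv$ and $E_L=v\cdot\nabla_vL-L$. By (1), identity (4) says that

$$
\tfrac{d}{dt}(E_L-E)+v\cdot\theta=0
$$

along every curve. The coefficient of the acceleration must vanish, so $\nabla_v(E_L-E)=0$. Both functions vanish at $v=0$. Thus (4) is equivalent to $E_L=E$ together with $v\cdot\theta=0$.

With $\phi(u)=v^\top G(x,uv)v$, these two conditions read

$$
\langle\mu,(u\phi)'\rangle=\tfrac12\phi(1),\qquad \langle\nu_1,\phi'\rangle+\langle\nu_2,\phi\rangle=0 .
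$$

They are linear in $G$. By Step 1 with $m=1$ and $v=1$, they hold for all admissible metrics exactly when they hold for all smooth $\phi$.

Every smooth $g$ equals $(u\phi)'$ for $\phi(u)=\int_0^1g(u\tau)\,d\tau$. So the first condition says $\langle\mu,g\rangle=\tfrac12\int_0^1g$. The second says $\nu_2=\nu_1'$. ∎

### B.2 Proof of Corollary 1

With $\nu_2=\nu_1'$, (6) becomes

$$
w\cdot\theta=\big\langle\nu_1,\ v^\top(D_wG)(x,uv)\,v-w^\top(D_vG)(x,uv)\,v\big\rangle .
$$

For Hessian $G$ this vanishes, by the symmetry of third derivatives. Lemma 1 identifies the inertia.

If $G$ is velocity-free, then $L_G=\tfrac12v^\top Gv$, and $\mathcal E(L_G)[\gamma]=M_G\ddot\gamma+\xi_G$ by (3). If $m=1$, both sides satisfy (4). They therefore agree for $v\ne0$, and everywhere by continuity. The root equation follows from (1), (2) and $L_{G_T}=\sum_i\psi_i^*L_{G_i}$. ∎

### B.3 Proof of Theorem 3

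By Theorem 2, the inertia is $\nabla_v^2L$. Take $g,\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ near $0$. For $v=(v_1,v_2)\in\mathbb R^2$, set

$$
G^\pm(v)=I\pm j^{-3/2}\cos(jv_2)\,g(v_1)\,\chi(v_2)\,e_1e_1^\top .
$$

The perturbation is supported in a fixed compact set of velocities and tends to $0$ in $C^1$. So $G^\pm$ is admissible for large $j$. At $v=e_1$,

$$
\partial_{v_2}^2L=2\langle\mu,1\rangle\mp j^{1/2}\langle\mu,u^2g(u)\rangle .
$$

Nonnegativity for both signs and all large $j$ forces $u^2\mu=0$. Hence $\langle\mu,\phi\rangle=c_0\phi(0)+c_1\phi'(0)$ for some constants $c_0,c_1$.

Now take $G=I+\varepsilon v_1\chi(v_1)\chi(v_2)\,e_1e_1^\top$, which is admissible for small $\varepsilon>0$. Then $L=c_0|v|^2+c_1\varepsilon v_1^3$ on all of $\mathbb R^2$. Convexity forces $c_1=0$ and $c_0\ge0$. So for every $G$ the inertia is $2c_0G(x,0)$. ∎

## C Proof of Theorem 4

**Part (a).** Put $Z=\hat n\hat n^\top-\cos^2\omega\,I$ and $\zeta=v^\top Zv$. Then $\|Z\|\le1$, and $C_\omega$ is a connected component of $\{\zeta>0\}$. Let $g=e^{-1/\zeta}$ on $C_\omega$ and $g=0$ elsewhere. This function is smooth, because it and all its derivatives vanish to infinite order on the boundary of the cone.

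With $\Pi=|v|^2I-vv^\top$ and $A=Zvv^\top Z$, set

$$
G=g\,(A+2\Pi).
$$

Then $Gv=g\zeta Zv$. On the cone, (3) gives the symmetric matrix

$$
2M_G=g\big[(3+2/\zeta)A+2\Pi+\zeta Z\big].
$$

For $w$ independent of $v$, let $Z'$ be the restriction of the form $Z$ to their span, written in an orthonormal basis. Comparing Gram determinants,

$$
\zeta\,w^\top Zw-(w^\top Zv)^2=\det(Z')\ w^\top\Pi w\ \ge\ -w^\top\Pi w .
$$

By continuity the inequality holds for all $w$, so $\zeta Z+\Pi\succeq0$. Hence both $G$ and $2M_G$ dominate $g(A+\Pi)$.

This last matrix is positive definite on the cone, since $\ker\Pi$ is spanned by $v$ and $v^\top Av=\zeta^2>0$. Outside the cone, $G$ and its derivatives vanish, and so does $M_G$.

**Part (b).** Write $M=\nabla^2L$ with $L(0)=0$ and $\nabla L(0)=0$. Then $L$ is convex and nonnegative, and

$$
L(v)=|v|^2\int_0^1(1-u)\,\rho(uv)\,du .
$$

In particular, $L(v)\le\varepsilon|v|^2/2$ outside $C_\omega$.

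Choose a unit vector $e\perp\hat n$. The points $s(\hat n\pm\tan\omega\,e)$ lie outside the open cone, have norm $s/\cos\omega$, and have midpoint $s\hat n$. Convexity gives

$$
L(s\hat n)\le\frac{\varepsilon s^2}{2\cos^2\omega},
$$

which is the stated inequality.

If $\varepsilon=0$, then $L$ vanishes outside the cone. Every $v$ is the midpoint of the points $v\pm\tau e$, which lie outside the cone for large $\tau$. So $L\equiv0$ and $M\equiv0$.

For sharpness, take $M(v)=\ell(\hat n\cdot v)\,\hat n\hat n^\top$. Here $\ell$ is smooth and nondecreasing, zero on $(-\infty,0]$, and one on $[1,\infty)$. This inertia is Hessian and satisfies $\rho\le\cos^2\omega$ outside $C_\omega$. Its head-on average tends to $1$ as $s\to\infty$. ∎
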